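# Minimax Sample Complexity of Data-Driven Stochastic LQR with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noise samples are needed to learn the Linear Quadratic Regulator of a system with multiplicative noise. Coppens and Patrinos [1] showed that the controller designed for the sample covariance has suboptimality $\mathcal O(1/N)$, with a constant built from many system norms. Under their noise assumptions we prove that, with probability $1-\beta$, its relative suboptimality is at most of order $H(H\log(2/\beta)+n_w)/N$. Here $n_w$ is the dimension of the noise and $H$ is the half-life of the optimal closed loop. We also prove a matching lower bound for every method that computes a gain from the samples. The number of samples needed before the upper bound applies is, up to a logarithm, the number needed in the worst case just to stabilize the system. The optimal rate cannot be derived from a relative error bound on the covariance, which loses a factor of order $\min\{H,n_w\}$ at fixed confidence.

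## I. INTRODUCTION

A basic question in learning control is how much data a given level of performance costs. For Linear Quadratic Regulation (LQR) with additive noise, the answer is now quite precise. The certainty equivalent controller has a suboptimality that is quadratic in the model error [4], the constants can be expressed through the Riccati solution [5], and asymptotically matching lower bounds exist even under partial observation [6]. Perturbation bounds are also available for Markov jump systems [7].

The picture is less complete when the noise multiplies the state and the input. Policy gradient methods for such systems were analyzed in [8], and distributionally robust synthesis in [2]. The work closest to ours is that of Coppens and Patrinos [1] on the *empirical controller*, which solves the Riccati equation for the sample covariance. They start from
$$-\alpha\Sigma\preceq\hat\Sigma-\Sigma\preceq\alpha\Sigma \tag{1}$$
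and obtain a suboptimality of order $\alpha^2$, hence of order $(n_w+\log(2/\beta))/N$. Their constant contains $\min\{n_x,n_u\}$, three norms of inverse Lyapunov operators and several other coordinate dependent factors. They later obtained the rate $1/N$ for a robust controller learned from state measurements [3]. These results do not say which system properties determine the sample complexity, or whether another method needs fewer samples.

Our main result answers both questions. One time scale $H$ suffices, the optimal rate is $H(H\log(2/\beta)+n_w)/N$, and the empirical controller attains it. The factor $H^2$ does not multiply $n_w$. An argument based on (1) cannot detect this, because (1) allows the covariance error to act in its worst direction at every time step. We show that a random error acts in this way on only a small part of any fixed trajectory.

The division into Riccati, controller and cost perturbation follows [1]. In place of its fixed-point arguments, we compare the optimal closed loop with two copies driven by rescaled noise. Several tools are borrowed. Kronecker expansions of the dynamics are used for the stochastic Riccati equation in [9]. The Gaussian step of Lemma 1 is a Casimir computation known from the monogamy of entanglement [10], [11]. Its extension to sub-Gaussian noise relies on van Handel's comparison theorem [12], and the proof of Lemma 5 adapts an idea of Buchholz [13].

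Section II sets up the problem and Section III states the theorems. Section IV introduces the rescaled trajectories and their concentration. Sections V, VI and VII treat the Riccati solution, the controller and the cost. Section VIII proves the lower bound and Section IX concludes.

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix. For a symmetric matrix $Z$, $|Z|=(Z^2)^{1/2}$. The letters $C,c$ denote positive universal constants that may change between occurrences.

The samples are independent of the noise that drives the closed loop, and all costs are conditional on the samples. For random vectors generated by the closed-loop noise we put $\langle a,b\rangle=\mathbb E[a^\top b]$ and $\|a\|^2=\langle a,a\rangle$. For scalar functions of the samples, $\|\cdot\|_q$ is the $L^q$ norm. A random vector $\zeta$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{a^\top\zeta}\le e^{\sigma^2|a|^2/2}$ for all $a$.

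## II. PROBLEM STATEMENT

### A. LQR for systems with multiplicative noise

Let $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$ obey
$$x_{k+1}=A(w_k)x_k+B(w_k)u_k, \tag{2}$$
where $A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i$, $B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i$, and the $w_k$ are independent copies of $w$. Given $Q\succ0$ and $R\succ0$, the feedback $u_k=Kx_k$ has cost
$$J_K(x_0)=\mathbb E\sum_{k\ge0}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)\in[0,\infty].$$
The closed loop is mean square stable (m.s.s.) if $\mathbb E|x_k|^2\to0$ for every $x_0$. We use the following standard result, see [2, Proposition 3] and [1, Section II].

**Proposition 1 (LQR synthesis).** *If some gain makes (2) m.s.s., then there is a matrix $P^\star\succ0$ such that, for all $x$,*
$$x^\top P^\star x=\min_u\big\{x^\top Qx+u^\top Ru+\mathbb E[x_+^\top P^\star x_+]\big\},\qquad x_+=A(w)x+B(w)u. \tag{3}$$
*The minimizer $u=K^\star x$ is an optimal feedback, it makes (2) m.s.s., and $J_{K^\star}(x_0)=x_0^\top P^\star x_0$.*

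The matrices $A_i,B_i,Q,R$ are known and the law of $w$ is not. Our hypotheses are those under which [1] derives its rate.

**Assumption 1.** Some gain makes (2) m.s.s. Moreover $\mathbb E w=0$, $\Sigma=\mathbb E[ww^\top]\succ0$, and $\xi=\Sigma^{-1/2}w$ is $\sigma$-sub-Gaussian with $\sigma\ge1$.

From independent samples $\tilde w_1,\dots,\tilde w_N$ we form $\hat\Sigma=\frac1N\sum_j\tilde w_j\tilde w_j^\top$. The *empirical model* is (2) with noise covariance $\hat\Sigma$. When it is stabilizable, Proposition 1 provides $\hat P$ and the *empirical controller* $\hat K$.

### B. The half-life

The *half-life* $H$ is the least positive integer such that, under $u_k=K^\star x_k$,
$$\mathbb E[x_H^\top P^\star x_H]\le\tfrac12x_0^\top P^\star x_0\qquad\text{for all }x_0 .$$
It does not depend on the coordinates. If $P^\star\preceq\kappa Q$, then by (3) the quantity $\mathbb E[x_k^\top P^\star x_k]$ contracts by a factor of at most $1-1/\kappa$ per step, so $H\le\lceil\kappa\rceil$.

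## III. MAIN RESULT

Theorems 1–3 follow the estimation error through the synthesis. In all three, Assumption 1 holds, $\beta\in(0,1)$, and
$$\varepsilon_N:=\frac{\sigma^4H(H+n_w)\log(2n_x/\beta)}{N}\le c_0, \tag{4}$$
where $c_0>0$ is a sufficiently small universal constant.

**Theorem 1 (Riccati Perturbation).** *On an event of probability at least $1-\beta/2$, the empirical model is stabilizable and*
$$\big\|(P^\star)^{-1/2}(\hat P-P^\star)(P^\star)^{-1/2}\big\|\le C\sqrt{\varepsilon_N}.$$

*Proof.* Given in Section V. ∎

**Theorem 2 (Controller Perturbation).** *On the same event, $\hat K$ makes the true system m.s.s. Let $\hat x_k$ be the resulting trajectory and $\bar R=R+\mathbb E[B(w)^\top P^\star B(w)]$. Then, simultaneously for all $x_0$,*
$$\sum_{k\ge0}\mathbb E\big|\bar R^{1/2}(\hat K-K^\star)\hat x_k\big|^2=J_{\hat K}(x_0)-J_{K^\star}(x_0)\le C\varepsilon_NJ_{K^\star}(x_0).$$

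*Proof.* Given in Section VI. ∎

For a given initial state, which is the setting of [1], the logarithm on $n_w$ disappears and so does the state dimension.

**Theorem 3 (Suboptimality).** *For every $x_0$, with probability at least $1-\beta$ the conclusions above hold and*
$$J_{\hat K}(x_0)-J_{K^\star}(x_0)\le C\sigma^4\,\frac{T}{N}\,J_{K^\star}(x_0),\qquad T:=H\big(H\log(2/\beta)+n_w\big). \tag{5}$$

*Proof.* Given in Section VII. ∎

**Theorem 4 (Lower Bound).** *Let $H\ge44$, $n_w\ge4$ and $N\ge1$ be integers, let $\beta\in(0,1/8]$, and define $T$ as in (5). There are a problem $(A_i,B_i,Q,R,x_0)$ with $n_x\le3$ and $n_u<n_w$, and a set $\mathcal S$ of positive definite covariances, with the following properties.*

*(i) For each $\Sigma\in\mathcal S$ the system is stabilizable and $P^\star\preceq HQ$, so its half-life is at most $H$.*

*(ii) For every gain $\tilde K$ computed, possibly with randomization, from $N$ samples of $w\sim\mathcal N(0,\Sigma)$, there is a $\Sigma\in\mathcal S$ such that, with probability greater than $\beta$,*
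$$J_{\tilde K}(x_0)-J_{K^\star}(x_0)\ge c\,\frac TN\,J_{K^\star}(x_0).$$

*(iii) If $N\le cT$, then (ii) holds with the conclusion $J_{\tilde K}(x_0)=\infty$.*

*Proof.* Given in Section VIII. ∎

**Corollary 1 (Sample complexity).** *Take $H,n_w,\beta$ as in Theorem 4. Consider all problems with $n_x\ge3$ states, any number of inputs, Gaussian noise of dimension $n_w$ and half-life at most $H$. For $0<\epsilon\le1/\log(2n_x/\beta)$, the minimax number of samples needed to achieve $J_{\tilde K}(x_0)\le(1+\epsilon)J_{K^\star}(x_0)$ with probability $1-\beta$ is*
$$\Theta\!\left(\frac{H\,(H\log(2/\beta)+n_w)}{\epsilon}\right),$$
*and the empirical controller attains it. The minimax number needed for stabilization lies between $cT$ and $CT\log(2n_x/\beta)$.*

*Proof.* Here $\sigma=1$ and $H(H+n_w)\le T$. So (4) holds once $N\ge CT\log(2n_x/\beta)$, and in particular once $N\ge CT/\epsilon$. Theorems 2 and 3 give the upper bounds. Theorem 4 gives the lower bounds, after padding the state with coordinates that stay at zero. ∎

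For comparison, the best bound that depends only on $H$ and on the radius $\alpha$ in (1) has order $H^2\alpha^2$, which is of order $H^2n_w/N$ for Gaussian samples. See Remark 2.

## IV. PRELIMINARY RESULTS

We first choose coordinates in which the optimal closed loop preserves energy. We then define the rescaled trajectories and bound their distance from the true ones.

### A. Normal form

Let $d=n_w+1$ and $\omega_k=(1,\Sigma^{-1/2}w_k)\in\mathbb R^d$, so that $\mathbb E[\omega_k\omega_k^\top]=I$. Take $(P^\star)^{1/2}x$ as the new state, still denoted by $x$, and $v=\bar R^{1/2}(u-K^\star x)$ as the new input. With $z=(x,v)$, the stage cost is $|Lz|^2$ for some matrix $L$, and the dynamics read
$$x_{k+1}=M(\omega_k)z_k,\qquad M(\omega)=\sum_{i=1}^d\omega^{(i)}M_i .$$
We use these coordinates in Sections IV–VII. In them, $J_{K^\star}(x)=|x|^2$ and the optimal input is $v=0$.

Stack $L,M_1,\dots,M_d$ vertically into a matrix $U$, and define
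$$\mathcal Q_S(P)=U^\top\operatorname{diag}(I,S\otimes P)\,U=L^\top L+\sum_{i,j}S_{ij}M_i^\top PM_j .$$
Completing the square in (3) gives $\mathcal Q_I(I)=U^\top U=I$.

In the empirical model, the second moment of $\omega$ is
$$S=I+\Delta,\qquad \Delta=\frac1N\sum_{j=1}^N\big(\zeta_j\zeta_j^\top-\mathbb E[\zeta\zeta^\top]\big), \tag{6}$$
where the $\zeta_j=(0,\Sigma^{-1/2}\tilde w_j)$ are independent copies of a $\sigma$-sub-Gaussian vector $\zeta$ with $\mathbb E[\zeta\zeta^\top]\preceq I$. From now on $\alpha=\|\Delta\|$, which is the smallest radius in (1). Write the empirical controller as $v=Fx$. Its Riccati equation and first-order optimality condition together state that
$$\mathcal Q_S(\hat P)\begin{bmatrix}I\\F\end{bmatrix}=\begin{bmatrix}\hat P\\0\end{bmatrix}. \tag{7}$$

**Remark 1 (Unknown mean).** Suppose that $\mathbb Ew$ is also unknown, that $\xi=\Sigma^{-1/2}(w-\mathbb Ew)$ is $\sigma$-sub-Gaussian, and that the model uses the empirical second moment of $(1,w)$. With $\omega=(1,\xi)$, equation (6) holds for $\zeta=\pm\omega$, where the sign is uniform and independent. This vector is isotropic and $\sigma$-sub-Gaussian. The proofs of Theorems 1–3 therefore cover this case too.

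### B. Rescaled trajectories

Fix the samples and suppose that $\alpha<1$. An *input* is a square integrable sequence $v=(v_0,\dots,v_{k-1})$ in which $v_t$ depends only on $\omega_0,\dots,\omega_{t-1}$. For $s\in\{-1,0,1\}$, run
$$x_0=x,\qquad x_{t+1}=M(S^s\omega_t)z_t,\qquad z_t=(x_t,v_t),$$
and record the outputs and the final state:
$$W_k^s(x,v)=(Lz_0,\dots,Lz_{k-1},x_k).$$
We denote these three linear maps by $W_k^-$, $W_k$ and $W_k^+$. The middle one describes the true system.

Let $z'_t$ and $z_t$ be trajectories with exponents $r$ and $s$, driven by the same noise. Since $\mathbb E[(S^r\omega_t)(S^s\omega_t)^\top]=S^{r+s}$, every symmetric $P$ satisfies
$$\langle Lz'_t,Lz_t\rangle+\langle x'_{t+1},Px_{t+1}\rangle=\langle z'_t,\mathcal Q_{S^{r+s}}(P)z_t\rangle . \tag{8}$$
Take $r=-s$ and $P=I$, and sum over $t$. This gives
$$\langle W_k^{-s}(x',v'),W_k^{s}(x,v)\rangle=x'^\top x+\langle v',v\rangle . \tag{9}$$
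Thus $W_k$ is an isometry, and $W_k^-(x,0)$ is orthogonal to $W_k^+(0,v)$.

We measure the estimation error by its effect on free responses:
$$D_k^\pm x=W_k^\pm(x,0)-W_k(x,0),\qquad b_k=\max_\pm\max_{|x|=1}\|D_k^\pm x\| .$$
Let $m$ be the power of two with $2H\le m<4H$, and set
$$b=b_m,\qquad \eta=\alpha+b_1+b_2+b_4+\dots+b_m .$$
Along a true free response $\|x_t\|$ is nonincreasing, so the definition of $H$ gives
$$\|x_m\|\le\tfrac12|x_0|\qquad\text{when }v=0. \tag{10}$$

Bounds for a deterministic initial state extend to a random initial state that is independent of the later noise, by conditioning and Minkowski's inequality. We use this without further comment.

### C. Concentration inequalities for the free response

At time $t$, a free response is multilinear in $\omega_0,\dots,\omega_{t-1}$, and the monomials $\omega_0^{(i_0)}\cdots\omega_{t-1}^{(i_{t-1})}$ are orthonormal. Listing the coefficients of $W_k(x,0)$ therefore defines an isometry
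$$Y_k:\mathbb R^{n_x}\to\mathcal T_k=\Big(\bigoplus_{t<k}(\mathbb R^d)^{\otimes t}\otimes\mathbb R^{n_x+n_u}\Big)\oplus\Big((\mathbb R^d)^{\otimes k}\otimes\mathbb R^{n_x}\Big),$$
which does not depend on the samples.

A *space of depth $k$* is any finite direct sum of spaces $(\mathbb R^d)^{\otimes t}\otimes\mathbb R^n$ with $t\le k$. For $Z\in\mathbb R^{d\times d}$, let $Z_{(l)}$ act as $Z$ on the $l$-th factor. On each summand define
$$\Gamma(Z)=\sum_{l=1}^tZ_{(l)},\qquad\Lambda=S^{\otimes t}\otimes I .$$
Replacing every $\omega_t$ by $S^{\pm1}\omega_t$ multiplies the coefficient vector by $\Lambda^{\pm1}$. Hence
$$\|D_k^\pm x\|=|(\Lambda^{\pm1}-I)Y_kx| . \tag{11}$$

To first order $\Lambda-I$ equals $\Gamma(\Delta)$. The trivial bound $\|\Gamma(\Delta)\|\le k\alpha$ leads to the squared error $k^2d/N$. The next lemma improves this to $k(k+d)/N$ on every fixed vector.

**Lemma 1.** *On a space of depth $k$, let $X=\Gamma(\zeta\zeta^\top-\mathbb E[\zeta\zeta^\top])$. For every unit vector $y$ and every $q\ge2$,*
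$$\big\||Xy|\big\|_q\le C\sigma^2q\sqrt{k(k+d)} .$$

*Proof.* We begin with $g\sim\mathcal N(0,I_d)$. Put $E_{ij}=e_ie_j^\top$, $\Omega=\sum_{i,j}E_{ij}\otimes E_{ij}$ and $\Pi=\sum_{i,j}E_{ij}\otimes E_{ji}$. The operator $\Pi$ swaps two factors, so $\Pi\preceq I$. By Wick's formula, on $(\mathbb R^d)^{\otimes t}$,
$$\mathbb E\,\Gamma(gg^\top)^2=t(d+2)I+\sum_{l\ne l'}(I+\Pi+\Omega)_{(l,l')},$$
where the subscript indicates the two factors acted on.

Although $\|\Omega\|=d$, the terms $\Omega_{(l,l')}$ cannot all be large at once. Indeed $\Gamma(E_{ij}-E_{ji})$ is skew-symmetric, so
$$0\succeq\sum_{i<j}\Gamma(E_{ij}-E_{ji})^2=-t(d-1)I+\sum_{l\ne l'}(\Omega-\Pi)_{(l,l')} .$$
Combining the two displays gives $\mathbb E\,\Gamma(gg^\top)^2\preceq t(2d+3t-2)I\preceq3k(k+d)I$.

Each coordinate $f$ of $\Gamma(gg^\top)y$ is a quadratic polynomial in $g$, so $\|f\|_q\le(q-1)\|f\|_2$ by hypercontractivity [14, Chapter 5]. Minkowski's inequality in $L^{q/2}$ then yields
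$$\big\||\Gamma(gg^\top)y|\big\|_q\le q\sqrt{3k(k+d)} . \tag{12}$$

Now consider $\zeta$. By [12, Corollary 1.2], there is a universal constant $c_1$ such that every $\sigma$-sub-Gaussian $\zeta$ can be coupled with $g$ so that $\zeta=c_1\sigma\,\mathbb E[g\mid\zeta]$. Put $Z=c_1^2\sigma^2\,\mathbb E[gg^\top\mid\zeta]$. Then $\zeta\zeta^\top\preceq Z$, and so $\zeta\zeta^\top\otimes\zeta\zeta^\top\preceq Z\otimes Z$. Separating the terms with $l=l'$, we get
$$\Gamma(\zeta\zeta^\top)^2\preceq|\zeta|^2\Gamma(\zeta\zeta^\top)+\sum_{l\ne l'}Z_{(l)}Z_{(l')}\preceq|\zeta|^2\Gamma(\zeta\zeta^\top)+\Gamma(Z)^2 .$$
We can write $y^\top\Gamma(\zeta\zeta^\top)y=\zeta^\top\Theta\zeta$ with $\Theta\succeq0$ and $\operatorname{tr}\Theta=y^\top\Gamma(I)y\le k$. Therefore
$$|\Gamma(\zeta\zeta^\top)y|\le|\zeta|\,(\zeta^\top\Theta\zeta)^{1/2}+c_1^2\sigma^2\,\mathbb E\big[|\Gamma(gg^\top)y|\,\big|\,\zeta\big].$$

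Sub-Gaussianity and Minkowski's inequality give $\|\zeta^\top\Theta\zeta\|_q\le C\sigma^2qk$ and $\||\zeta|^2\|_q\le C\sigma^2qd$. By Cauchy–Schwarz, the first term has $L^q$ norm at most $C\sigma^2q\sqrt{kd}$. The second term is bounded through Jensen's inequality and (12). Finally, $|\Gamma(\mathbb E[\zeta\zeta^\top])y|\le k$. ∎

Lemma 1 leads to the following two estimates, which are proved in the Appendix.

**Lemma 2.** *Under (4), there is an event $\mathcal E$ of probability at least $1-\beta/2$ on which*
$$\alpha^2\le C\sigma^4\frac{d+\log(2/\beta)}N,\qquad m\alpha^2\le\frac14,\qquad\eta\le C\sqrt{\varepsilon_N}\le\frac1{50}.$$

**Lemma 3.** *Let $\Xi\succeq0$ be a deterministic $n_x\times n_x$ matrix. Under (4), on $\mathcal E$ and outside an event of probability at most $\beta/2$,*
$$\sum_\pm\operatorname{tr}\big[\Xi\,Y_m^\top(\Lambda^{\pm1}-I)^2Y_m\big]\le C\sigma^4\,\frac{m(m\log(2/\beta)+d)}N\,\operatorname{tr}\Xi .$$

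Apart from the substitution of these two lemmas, Sections V–VII treat $S$ as fixed and use only $\eta\le1/50$.

## V. RICCATI PERTURBATION

We bound $\hat P$ through the trajectories with exponent $+1$, and $\hat P^{-1}$ through those with exponent $-1$. Let $\Phi_\pm(P)$ be the upper left $n_x\times n_x$ block of $\mathcal Q_{S^{\pm1}}(P)$. These maps are affine and order preserving.

Let $x_m^\pm$ and $x_m$ be the final states of $W_m^\pm(x,0)$ and $W_m(x,0)$. Applying (8) backwards in time to these free responses gives
$$x^\top\Phi_\pm^m(P)x=\langle W_m^\pm(x,0),W_m(x,0)\rangle+\langle x_m^\pm,(P-I)x_m\rangle .$$
The first term is at most $(1+b)|x|^2$. By (10),
$$\langle x_m^\pm,x_m\rangle\le\tfrac12\big(\tfrac12+b\big)|x|^2\le\tfrac13|x|^2 . \tag{13}$$
Consequently,
$$\Phi_\pm^m\big((1+\lambda)I\big)\preceq(1+b+\lambda/3)I\qquad\text{for all }\lambda\ge0. \tag{14}$$

*Proof of Theorem 1.* The linear part of $\Phi_+$ is the Lyapunov map of the empirical model under $v=0$. By (13), its $m$-th power maps $I$ to a matrix below $I/3$. So $v=0$ stabilizes the empirical model, and $\hat P\succ0$ exists.

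Choosing $v=0$ in the empirical Riccati equation gives $\hat P\preceq\Phi_+(\hat P)$. For the inverse, note from (7) that $\hat P^{-1}$ is the upper left block of $\mathcal Q_S(\hat P)^{-1}$. For any $Z\succ0$, the matrix
$$\begin{bmatrix}U^\top ZU&I\\I&U^\top Z^{-1}U\end{bmatrix}$$
is the Gram matrix of $[Z^{1/2}U,\ Z^{-1/2}U]$. Its Schur complement shows that $(U^\top ZU)^{-1}\preceq U^\top Z^{-1}U$. With $Z=\operatorname{diag}(I,S\otimes\hat P)$, we obtain $\hat P^{-1}\preceq\Phi_-(\hat P^{-1})$.

Iterating these two inequalities gives $\hat P^{\pm1}\preceq\Phi_\pm^m(\hat P^{\pm1})$. Let $\lambda\ge0$ be the least number with $\hat P^{\pm1}\preceq(1+\lambda)I$ for both signs. By (14), $\lambda\le b+\lambda/3$. Hence $\Delta P:=\hat P-I$ satisfies
$$\|\Delta P\|\le\tfrac32b . \tag{15}$$
Since $b\le\eta$, the theorem follows from Lemma 2. ∎

## VI. CONTROLLER PERTURBATION

The numbers $b_k$ concern free responses, whereas the empirical controller injects the input $v_t=F\hat x_t$. The following lemma shows that free responses also control the response to every input, including one that depends on the samples. Put
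$$G_kv=W_k^+(0,v)-W_k(0,v),\qquad\gamma_k=\sup_{\|v\|=1}\|G_kv\| .$$

**Lemma 4.** *We have $\gamma_1\le\alpha$ and $1+\gamma_{2k}\le(1+\gamma_k)(1+\frac32b_k)$. In particular, $1+\gamma_m\le e^{3\eta/2}$.*

*Proof.* With $z=(0,v_0)$ we have $\|G_1v\|^2=\sum_{i,j}(\Delta^2)_{ij}(M_iz)^\top M_jz\le\alpha^2|v_0|^2$, because $U^\top U=I$.

Split an input of length $2k$ into halves, $v=(v',v'')$. Let $x^+$ and $x$ be the final states of $W_k^+(0,v')$ and $W_k(0,v')$. Write $G_kv'=(o,\delta)$, where $o$ collects the output differences and $\delta=x^+-x$. Conditionally on the noise of the first half, linearity gives
$$G_{2k}v=\big(o,\ W_k(\delta,0)+G_kv''\big)+\big(0,\ D_k^+x^+\big). \tag{16}$$
The second summand has norm at most $b_k(1+\gamma_k)\|v\|$.

For the first summand, we use (9) with $s=0$ and then with $s=1$:
$$\langle W_k(\delta,0),G_kv''\rangle=\langle W_k(\delta,0),W_k^+(0,v'')\rangle=-\langle D_k^-\delta,W_k^+(0,v'')\rangle .$$
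This is at most $b_k\gamma_k(1+\gamma_k)\|v'\|\|v''\|$. Also $\|o\|^2+\|W_k(\delta,0)\|^2=\|G_kv'\|^2\le\gamma_k^2\|v'\|^2$. So the squared norm of the first summand in (16) is at most
$$\big(\gamma_k^2+b_k\gamma_k(1+\gamma_k)\big)\|v\|^2\le\big(\gamma_k+\tfrac12b_k(1+\gamma_k)\big)^2\|v\|^2 .$$
Adding the two norms proves the recursion. ∎

*Proof of Theorem 2.* Run the true system for $m$ steps from $x$ with $v_t=F\hat x_t$, and put $\hat y=W_m(x,v)$. Apply (8) with $r=1$, $s=0$ and $P=\hat P$. By (7), its right side equals $\langle x'_t,\hat P\hat x_t\rangle$. Summing over $t$, we find for every $(x',v')$ that
$$\langle W_m^+(x',v'),\hat y\rangle+\langle x_m^+,\Delta P\,\hat x_m\rangle=x'^\top\hat Px, \tag{17}$$
where $x_m^+$ is the final state of $W_m^+(x',v')$.

Choose $(x',v')=(0,v)$ and write $\hat y=W_m(0,v)+W_m^-(x,0)-D_m^-x$. The middle term is orthogonal to $W_m^+(0,v)$ by (9), and $\langle W_m^+(0,v),W_m(0,v)\rangle\ge(1-\gamma_m)\|v\|^2$. Thus (17) gives
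$$(1-\gamma_m)\|v\|^2\le(1+\gamma_m)\|v\|\big(\|D_m^-x\|+\|\Delta P\,\hat x_m\|\big).$$
Lemma 4 and $\eta\le1/50$ give $\gamma_m\le0.031$, so
$$\|v\|\le1.07\big(\|D_m^-x\|+\|\Delta P\,\hat x_m\|\big). \tag{18}$$

By (9) and (10), $\|\hat x_m\|\le\frac12|x|+\|v\|$. Inserting this and (15) into (18), and using $b\le1/50$, yields
$$\|v\|\le2b|x|,\qquad\|\hat x_m\|\le0.54|x|,\qquad\|\hat y\|\le1.001|x| . \tag{19}$$

Apply (19) to consecutive blocks of $m$ steps. Then $\|\hat x_{jm}\|\le0.54^j|x_0|$, so the closed loop is m.s.s. Letting $k\to\infty$ in (9) with $s=0$ recovers the cost difference formula of [8], and (19) bounds it:
$$J_{\hat K}(x_0)-|x_0|^2=\sum_{t\ge0}\|v_t\|^2\le4b^2\sum_{j\ge0}0.54^{2j}|x_0|^2\le6b^2|x_0|^2 . \tag{20}$$
On $\mathcal E$ we have $b^2\le C\varepsilon_N$, which completes the proof. ∎

## VII. SUBOPTIMALITY

The bound (20) involves the worst initial state, through $b$. We now replace it by the errors along the optimal trajectory $x_t^\star$ from $x_0$, which does not depend on the samples. Drive $x_t^\star$ and $\hat x_t$ by the same noise, and define for $j\ge0$
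$$r_j^\pm=\|D_m^\pm x^\star_{jm}\|,\quad p_j=\|\Delta P\,x^\star_{jm}\|,\quad e_j=\|\hat x_{jm}-x^\star_{jm}\|,\quad\nu_j^2=\sum_{t=jm}^{(j+1)m-1}\|v_t\|^2 .$$
These sequences are square summable by (10) and (19). In this section $|\cdot|$ also denotes their $\ell^2$ norm.

*Proof of Theorem 3.* Take $v'=0$ in (17). Since $\langle W_m(x',0),\hat y\rangle=x'^\top x$, we obtain
$$x'^\top\Delta P\,x=\langle D_m^+x',\hat y\rangle+\langle\Delta P\,x_m^+,\hat x_m\rangle .$$
Let $x'_m$ be the true free response from $x'$. By (15), $\|\Delta P\,x_m^+\|\le\|\Delta P\,x'_m\|+0.03\|D_m^+x'\|$. Maximizing over unit vectors $x$ and using (19) gives
$$|\Delta P\,x'|\le1.02\|D_m^+x'\|+0.54\|\Delta P\,x'_m\| .$$
With $x'=x^\star_{jm}$, this reads $p_j\le1.02r_j^++0.54p_{j+1}$. Hence $|p|\le2.3|r^+|$.

The difference $\hat x_t-x_t^\star$ follows the true dynamics with input $v$ and starts at zero. So $e_{j+1}\le\frac12e_j+\nu_j$, and $|e|\le2|\nu|$. On block $j$, inequality (18) gives
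$$\nu_j\le1.07\big(r_j^-+be_j+p_{j+1}+\tfrac32be_{j+1}\big).$$
Taking $\ell^2$ norms, we get $|\nu|\le1.07(|r^-|+2.3|r^+|+0.1|\nu|)$. Together with the equality in (20), this shows that
$$J_{\hat K}(x_0)-J_{K^\star}(x_0)=|\nu|^2\le10\big(|r^-|^2+|r^+|^2\big).$$

By (11), the bracket is the left side of Lemma 3 for $\Xi=\sum_j\mathbb E[x^\star_{jm}x^{\star\top}_{jm}]$. This matrix is deterministic, and $\operatorname{tr}\Xi\le\frac43|x_0|^2$ by (10). Since $m<4H$ and $d\le2n_w$, Lemmas 2 and 3 give (5). ∎

## VIII. LOWER BOUND

We construct one family of problems for each term of $T$. Both are given in the original coordinates.

### A. The term $Hn_w$

Let $n_x=1$, $n_u=n=n_w-1$ and $h=H/2$. Take $Q=1$, $R=I/64$ and $x_0=1$. Write $w=(w^{(1)},\bar w)$ and consider
$$x_+=w^{(1)}x+\bar w^\top u,\qquad\bar w\sim\mathcal N(0,I_n),\qquad w^{(1)}=-\theta^\top\bar w+\sqrt{1-1/h}\;g,$$
where $g$ is an independent standard normal variable. The parameter $\theta$ ranges over the ball of radius $8t$, with $t^2=\min\{n/(100N),1/h\}$.

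A gain $K\in\mathbb R^n$ has cost
$$J_K(1)=\frac{h(1+|K|^2/64)}{1-h|K-\theta|^2}$$
if the denominator is positive, and infinite cost otherwise. Taking $K=\theta$ shows that $P^\star\le h(1+t^2)\le H$.

We use the volume form of Fano's argument [17]. Draw $\theta$ uniformly from the ball and let $\pi$ be the probability that $|\tilde K-\theta|<t$. If the samples were instead drawn with parameter $0$, independently of $\theta$, this probability would be at most $8^{-n}$. The Kullback–Leibler divergence between the two experiments is
$$\frac{N\,\mathbb E|\theta|^2}{2(1-1/h)}\le64Nt^2\le n\log2 .$$
Data processing gives $\pi n\log8-\log2\le n\log2$, so $\pi\le2/3$. Hence, for some $\theta$, we have $|\tilde K-\theta|\ge t$ with probability at least $1/3$.

On this event the cost is infinite if $N\le Hn/200$, since then $t^2=1/h$. Otherwise,
$$\frac{J_{\tilde K}(1)}{J_{K^\star}(1)}\ge\frac1{(1+t^2)(1-ht^2)}\ge1+(h-1)t^2\ge1+\frac{Hn}{400N}. \tag{21}$$

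### B. The term $H^2\log(2/\beta)$

Here the controller must divide the state between two slow modes without knowing which one is slower. Put $h=H/11\ge4$ and
$$\delta_0^2=\min\Big\{\frac14,\ \frac{h^2\log(1/(4\beta))}{15N}\Big\}.$$
Let $a=2$ if $\delta_0=1/2$, and $a=0$ otherwise. Take $Q=I_3$, $R=1$, $x_0=(1,0,0)$ and
$$\begin{aligned}x_+^{(1)}&=\sqrt{a/h}\,\big(w^{(3)}x^{(2)}+w^{(4)}x^{(3)}\big),\\x_+^{(2)}&=w^{(1)}x^{(2)}+\tfrac12x^{(1)}+u,\\x_+^{(3)}&=w^{(2)}x^{(3)}+\tfrac12x^{(1)}-u .\end{aligned}$$
The two covariances are $\Sigma_\delta=\operatorname{diag}(s_+,s_-,1,\dots,1)$ for $\delta\in\{\delta_0,-\delta_0\}$, where $s_\pm=1-\frac1{h(1\pm\delta)}\ge\frac12$.

For the gain $(-\delta/2,0,0)$, the Lyapunov equation of the cost has the positive solution $\operatorname{diag}(p_1,p_2,p_3)$ given by
$$p_1=1+\tfrac14\delta^2+\tfrac12(1-\delta^2)(h+ap_1),\qquad p_{2,3}=(1\pm\delta)(h+ap_1).$$
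If $a=0$, then $p_1=1+\frac h2-\delta^2(\frac h2-\frac14)$. If $a=2$, then $p_1=\frac{17}4+\frac32h\le3h$. In both cases this gain is stabilizing and $P^\star\preceq11hI=HQ$.

Now take any gain with finite cost, and let $\kappa$ be its first entry. Put $V_i=\sum_k\mathbb E(x_k^{(i)})^2$. At all times $x^{(1)}$ is uncorrelated with $x^{(2)}$ and $x^{(3)}$, so $\mathbb E(\frac12x^{(1)}\pm u)^2\ge(\frac12\pm\kappa)^2\,\mathbb E(x^{(1)})^2$. Summing the recursions for the second moments gives
$$V_1=1+\frac ah(V_2+V_3),\qquad V_2+V_3\ge h\Big(\frac12+2\kappa^2+2\delta\kappa\Big)V_1 .$$

Suppose that $\delta\kappa\ge0$. For $a=2$ these relations give $V_1\ge1+V_1$, so such a gain cannot have finite cost. For $a=0$ they give $J_K(x_0)\ge1+h/2$. Since $J_{K^\star}(x_0)\le p_1$, it follows that
$$J_K(x_0)-J_{K^\star}(x_0)\ge\delta_0^2\Big(\frac h2-\frac14\Big)\ge\frac{\delta_0^2}2J_{K^\star}(x_0). \tag{22}$$

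It remains to show that the sign of $\delta$ cannot be learned. We have $|s_+-s_-|\le8\delta_0/(3h)$, so the divergence between the two laws of the samples is
$$\mathrm{KL}=\frac{N(s_+-s_-)^2}{2s_+s_-}<\frac{15N\delta_0^2}{h^2}\le\log\frac1{4\beta}.$$
By the Bretagnolle–Huber inequality [16, Theorem 2.2], every test errs with probability at least $\frac14e^{-\mathrm{KL}}>\beta$ under one of the two laws. So, for one sign of $\delta$, the first entry of $\tilde K$ satisfies $\delta\kappa\ge0$ with probability greater than $\beta$.

*Proof of Theorem 4.* If $n_w\ge H\log(2/\beta)$, use the first family and (21). Otherwise use the second family and (22), noting that $\log(1/(4\beta))\ge\frac14\log(2/\beta)$ for $\beta\le1/8$. When $N\le cT$ we have $t^2=1/h$ in the first case and $\delta_0=1/2$ in the second, which gives (iii). ∎

**Remark 2 (What (1) alone can give).** Suppose only that (1) holds with $H\alpha\le1/800$. Then (11) gives $b_k\le(1-\alpha)^{-k}-1\le2k\alpha$ for $k\le m$, so $\eta\le16H\alpha\le1/50$. By (20), the relative suboptimality is at most $384H^2\alpha^2$.

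This order is optimal for $H\ge44$ and $n_w\ge4$. In the second family take $a=0$, $\delta_0=H\alpha/66$, $\Sigma=\Sigma_\delta$ and $\hat\Sigma=\Sigma_{-\delta}$. Then (1) holds. Applying (22) to $\Sigma_{-\delta}$ shows that its optimal gain has $\delta\kappa>0$. Applying (22) to $\Sigma_\delta$ then gives a relative suboptimality of at least $cH^2\alpha^2$.

For Gaussian samples, each nonzero column of $\Delta$ has mean squared norm $(n_w+1)/N$, so $\mathbb E\alpha^2\ge n_w/N$. At fixed $\beta$, a bound in terms of $H$ and $\alpha$ therefore exceeds (5) by a factor of order $\min\{H,n_w\}$.

## IX. CONCLUSIONS AND FUTURE WORKS

For performance, the minimax sample complexity is of order $H(H\log(2/\beta)+n_w)/\epsilon$. The empirical controller attains it without any tuning or knowledge of $H$.

For stability, the upper and lower bounds differ by at most a factor of order $\log(2n_x/\beta)$. We have not determined how much of this factor is necessary, and we make no optimality claim for the dependence on $\sigma$.

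The lower bound for the term $Hn_w$ uses $n_w-1$ inputs. The exact rate for systems with far fewer states and inputs than noise channels is left open, as is the extension to partially observed systems.

## APPENDIX

All expectations below are over the samples. On a space of depth $k$ we abbreviate $\Gamma=\Gamma(\Delta)=\frac1N\sum_jX_j$, where the $X_j$ are independent copies of the matrix $X$ in Lemma 1. We also put
$$\tau_k=C_0\sigma^4k(k+d)/N,$$
where $C_0\ge16$ is a sufficiently large universal constant.

### A. An exponential moment bound

The dimension of $\mathcal T_k$ is exponential in $k$, so we need a bound that does not involve it.

**Lemma 5.** *On a space of depth $k$, $\|\mathbb E e^{\lambda\Gamma}\|\le e^{\lambda^2\tau_k}$ whenever $|\lambda|\le1/\tau_k$.*

*Proof.* Put $\rho=k\max\{|\zeta|^2,1\}$, so that $\|X\|\le\rho$. Define $\mu_0=1$, $\mu_1=0$ and $\mu_r=\|\mathbb E[\rho^{r-2}X^2]\|$ for $r\ge2$. We claim that, if each index $j$ occurs $r_j$ times among $j_1,\dots,j_p$, then
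$$\|\mathbb E[X_{j_1}\cdots X_{j_p}]\|\le\prod_j\mu_{r_j}. \tag{23}$$

If some $r_j=1$, the expectation vanishes. Otherwise, replace the leftmost and rightmost occurrences of $X_j$ by $\tilde X_j=\rho_j^{(r_j-2)/2}X_j$, and its other occurrences by the contraction $X_j/\rho_j$. The product is unchanged.

Apply the factors to a unit vector from right to left, and integrate out sample $j$ immediately after its leftmost occurrence. We track the $L^2$ norm of the current vector $f$.

- At the rightmost occurrence of $j$, the vector $f$ is independent of sample $j$. The norm therefore grows by a factor of at most $\mu_{r_j}^{1/2}$.
- The contractions do not increase the norm.
- At the leftmost occurrence, let $\mathbb E_j$ denote integration over sample $j$. For every unit vector $a$, Cauchy–Schwarz gives $a^\top\mathbb E_j[\tilde X_jf]\le\mu_{r_j}^{1/2}(\mathbb E_j|f|^2)^{1/2}$. So the norm again grows by a factor of at most $\mu_{r_j}^{1/2}$.

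This proves (23).

Next we bound $\mu_r$. For an independent $g\sim\mathcal N(0,I_d)$,
$$\mathbb E e^{|\zeta|^2/(4\sigma^2)}=\mathbb E e^{g^\top\zeta/(\sqrt2\sigma)}\le\mathbb E e^{|g|^2/4}=2^{d/2}. \tag{24}$$
On the event $\{|\zeta|^2>4\sigma^2d\}$ we have $|\zeta|^{2r}\le r!(8\sigma^2)^re^{|\zeta|^2/(4\sigma^2)-d/2}$. By (24), this event contributes at most $r!(8\sigma^2k)^r$ to $\mu_r$. On its complement, $\rho\le4\sigma^2kd$. Using Lemma 1 with $q=2$, we obtain
$$\mu_r\le C\,r!\,\sigma^4k(k+d)\,(8\sigma^2kd)^{r-2}.$$

Let $s=|\lambda|/N\le1/(16\sigma^2kd)$. By (24), the exponential series can be integrated term by term. Then (23) and the multinomial theorem give
$$\|\mathbb E e^{\lambda\Gamma}\|\le\Big(1+\sum_{r\ge2}\frac{s^r\mu_r}{r!}\Big)^N\le\exp\big(2CNs^2\sigma^4k(k+d)\big)\le e^{\lambda^2\tau_k}. \qquad∎$$

### B. Proof of Lemma 2

*a) Reduction to $\Gamma$.* Let $\ell=\log(16n_x/\beta)$. Then $\tau_m\ell\le C\varepsilon_N$, so for small $c_0$ we have $\tau_m\ell\le1/64$.

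By [2, Theorem 6], with probability at least $1-\beta/4$ we have $\alpha\le C\sigma^2(\sqrt{q/N}+q/N)$, where $q=d+\log(2/\beta)$. Since $q\le N$, this is the first claim of the lemma. It also gives $m\alpha^2\le C\varepsilon_N\le1/4$.

In a tensor product basis of eigenvectors of $\Delta$, both $\Lambda$ and $\Gamma$ are diagonal. Since $|\log(1+t)-t|\le t^2$ for $|t|\le\frac12$, the entries of $\log\Lambda-\Gamma$ have modulus at most $k\alpha^2$. Hence, for $k\le m$ and every vector $y$ in a space of depth $k$,
$$|(\Lambda^{\pm1}-I)y|\le\big|(e^{k\alpha^2}e^{|\Gamma|}-I)y\big|\le2\big|(e^{|\Gamma|}-I)y\big|+2k\alpha^2|y| . \tag{25}$$

*b) One time scale.* Let $k=2^{-i}m$ and $\ell_i=\ell+i$. Then $\tau_k\le2^{-i}\tau_m$ and $\tau_k\ell_i\le1/64$, so $\lambda=\sqrt{\ell_i/\tau_k}$ lies in $[8,1/\tau_k]$. Since $e^{\lambda|\Gamma|}\preceq e^{\lambda\Gamma}+e^{-\lambda\Gamma}$, Lemma 5 gives $\mathbb E\operatorname{tr}[Y_k^\top e^{\lambda|\Gamma|}Y_k]\le2n_xe^{\ell_i}$. By Markov's inequality,
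$$Y_k^\top e^{\lambda|\Gamma|}Y_k\preceq e^{2\ell_i}I \tag{26}$$
except with probability at most $2n_xe^{-\ell_i}$. These probabilities sum to at most $\beta/4$.

For all $t\ge0$,
$$(e^t-1)^2\le t^2e^{2t}\le16e\,\tau_k\ell_i+32\lambda^{-2}e^{\lambda t-2\ell_i}.$$
Indeed, the first summand covers $t\le4\ell_i/\lambda=4\sqrt{\tau_k\ell_i}\le\frac12$. For larger $t$, use $t^2\le32\lambda^{-2}e^{\lambda t/4}$, $e^{2t}\le e^{\lambda t/4}$ and $\lambda t/2\ge2\ell_i$.

Applying this scalar inequality to $|\Gamma|$ and using (26) gives $\|(e^{|\Gamma|}-I)Y_k\|^2\le81\tau_k\ell_i$.

*c) Summation.* By (11) and (25), $b_k\le18\sqrt{\tau_k\ell_i}+2k\alpha^2$. Therefore
$$\eta\le\alpha+4m\alpha^2+18\sum_{i\ge0}\sqrt{2^{-i}\tau_m(\ell+i)}\le C\sqrt{\varepsilon_N},$$
which is at most $1/50$ for small $c_0$. ∎

### C. Proof of Lemma 3

We may assume that $\operatorname{tr}\Xi=1$. Then $y=\operatorname{vec}(Y_m\Xi^{1/2})$ is a deterministic unit vector in $\mathcal T_m\otimes\mathbb R^{n_x}$, which has depth $m$. We must bound $|(\Lambda^{\pm1}-I)y|^2$. On $\mathcal E$, the term $(m\alpha^2)^2\le m\alpha^2$ is already of the required order. By (25), it suffices to bound $|(e^{|\Gamma|}-I)y|^2$.

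*a) The nonlinear part.* Put $\tau=\tau_m$ and $\lambda=1/(2\tau)\ge2$. Considering $t\le1$ and $t>1$ separately gives $(e^t-1)^2\le3t^2+e^{2-\lambda+\lambda t}$ for $t\ge0$. Thus
$$|(e^{|\Gamma|}-I)y|^2\le3|\Gamma y|^2+e^{2-\lambda}\,y^\top e^{\lambda|\Gamma|}y .$$
By Lemma 5, the last term has mean at most $2e^2e^{-1/(4\tau)}$. We also have $\log(1/\beta)\le1/(8\tau)$. By Markov's inequality, this term is at most $8e^2e^{-1/(8\tau)}\le C\tau$, except with probability at most $\beta/4$.

*b) The linear part.* Let $p=\lceil\log(4/\beta)\rceil$. If $p>d$, then on $\mathcal E$ we have $|\Gamma y|^2\le m^2\alpha^2\le C\sigma^4m^2p/N$, and the proof is complete. So assume $p\le d$. Then $p^2\le N$ by (4).

Put $\chi_j=X_jy$ and $\chi=\sum_j\chi_j=N\Gamma y$. We estimate the two parts of
$$|\chi|^2=\sum_j|\chi_j|^2+\sum_{i\ne j}\chi_i^\top\chi_j .$$

By Lemma 1, $\mathbb E|\chi_j|^{2r}\le\kappa^{2r}a_r$, where $\kappa^2=C\sigma^4m(m+d)$, $a_r=r^{2r}$ and $a_0=1$. Let $Z_q$ be the sum of $\prod_ja_{r_j}$ over all index sequences $(j_1,\dots,j_q)$, where $r_j$ is the multiplicity of $j$. Since $a_{r+1}\le e^2(r+1)^2a_r$ and $\sum_j(r_j+1)^2\le N+p^2$ for $q<p$, we have $Z_{q+1}\le e^2(N+p^2)Z_q$. Consequently,
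$$\Big\|\sum_j|\chi_j|^2\Big\|_p\le\kappa^2Z_p^{1/p}\le2e^2\kappa^2N .$$

For the second part, let $\chi'$ be an independent copy of $\chi$. The decoupling inequality for independent centered vectors [15, Section 6.1] gives
$$\Big\|\sum_{i\ne j}\chi_i^\top\chi_j\Big\|_p\le4\|\chi^\top\chi'\|_p .$$
Fix a vector $f$. Since $\|\Gamma(Z)\|\le m\|Z\|$, there is a symmetric matrix $\Theta$ of nuclear norm at most $m|f|$ such that $f^\top\Gamma(Z)y=\operatorname{tr}(\Theta Z)$ for all symmetric $Z$. Diagonalizing $\Theta$ expresses $f^\top\chi$ as a linear combination of the sums
$$\sum_j\big((a^\top\zeta_j)^2-\mathbb E(a^\top\zeta)^2\big),\qquad|a|=1,$$
with coefficients of total modulus at most $m|f|$. By Bernstein's inequality [15, Section 2.8], each such sum has $L^p$ norm at most $C\sigma^2(\sqrt{Np}+p)$. Conditioning on $f=\chi'$ and using $p\le N$, we get $\|\chi^\top\chi'\|_p\le C\sigma^2m\sqrt{Np}\,\||\chi|\|_p$.

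The finite number $A=\||\chi|\|_{2p}$ therefore satisfies
$$A^2\le C\kappa^2N+C\sigma^2m\sqrt{Np}\,A,$$
so $A^2\le C\sigma^4Nm(mp+d)$. By Markov's inequality, $|\chi|\le eA$ except with probability at most $e^{-2p}\le\beta/4$. In that case $|\Gamma y|^2\le C\sigma^4m(mp+d)/N$. Since $p\le C\log(2/\beta)$, combining this with a) proves the lemma. ∎
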